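# Common Knowledge of Constant Awareness in Mixed Self-Confirming Equilibrium Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a self-confirming equilibrium of a game with unawareness, nobody discovers anything. Schipper (2017) suggests requiring this to be common knowledge. We show that the requirement is undecidable when players may mix and know the exact distribution of their feedback. From any two-counter machine we construct a finite simultaneous-move game with three players, one of whom is unaware of one action. Rationalizable play never changes the game, and equilibrium play is unique. Constant awareness is mutual knowledge up to order $k$ exactly if $k$ is less than twice the running time of the machine. For simultaneous-move games with two players, or with pure play, the question is decidable. It is also undecidable whether a game has an equilibrium with common belief in rationality and in confirmed beliefs. This needs only two players, provided that novel actions can go unnoticed. As a by-product, rationalizable conjectural equilibrium in mixed strategies is undecidable in finite two-player games with partition feedback and no unawareness.

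## 1 Introduction

When players have stopped discovering new actions, do they know that they have? Do they know that the others know? How many such levels must an analyst check in a finite game?

Schipper (2017, 2021) studies processes in which play changes the players' views of a game. Theorem 1 of the 2017 paper asserts that, from every finite game with unawareness, some rationalizable discovery process leads to a game with a rationalizable self-confirming equilibrium. In Section 3.3 he points out two things that this concept leaves out. Constant awareness need not be mutually or commonly known, a condition he considers reasonable to impose. And players need not believe that others are rational along the path, or believe that others believe so.

We show that neither condition can be added to the conclusion of that theorem, and that no algorithm identifies the games in which it can be added. We take a player in a steady state to know her own mixed action and the exact distribution of her terminal information sets. Let $M$ be a two-counter machine that runs for $\tau\le\infty$ steps.

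* **Knowledge (Theorem 1).** We construct a three-player game whose unique equilibrium play has mutual knowledge of constant awareness up to order $k$ if and only if $k<2\tau$. The threshold survives small payoff perturbations that keep own payoffs observable. Among simultaneous-move games, undecidability needs both three players and mixing (Proposition 1).
* **Belief (Theorem 2).** We construct a two-player game that has an equilibrium with mutual belief in rationality and confirmation up to order $k$ if and only if $k\le 2\tau$. This game uses payoff ties, and actions that the unaware player does not notice when they are played.

Both games have simultaneous moves and two awareness levels. In both we verify the conclusion of Schipper's theorem directly, so the added condition is the only source of difficulty. That the first order of knowledge can fail is Schipper's own observation. Our results show that the first failure can occur at an order that has no computable bound in the size of the game.

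The second construction also concerns standard games. Rubinstein and Wolinsky (1994) combined conjectural equilibrium (Battigalli, 1987) with common belief in rationality and confirmation. Their concept was developed by Dekel, Fudenberg, and Levine (1999), Gilli (1999), Esponda (2013), and Fudenberg and Kamada (2015). Fayaz-Bakhsh and Fazli (2026) study the complexity of a related concept in which a network determines whose strategies a player observes. We prove that the Rubinstein–Wolinsky concept is undecidable in mixed extensions of finite two-player games with partition feedback, even if players observe their payoffs (Corollary 2). We know of no earlier undecidability result for it. The undecidability theorem of Halpern and Rêgo (2009) for unawareness concerns a quantified logic over a class of structures, whereas our input is one finite game.

We borrow several ideas. Chains of indistinguishability simulate computations in van der Meyden (1998) and Berwanger and van den Bogaard (2015), where unboundedly long histories supply the memory. Storing a counter $c$ as a quantity proportional to $2^{-c}$ is familiar from hybrid systems (Henzinger et al., 1998), and Blondin and Haase (2017) study continuous counters with zero tests. Post (1947) observed that a deterministic machine can safely be allowed to run backwards. The beliefs in Section 6 resemble those in Rubinstein's (1989) e-mail game. Our contribution is to carry out the computation in a one-shot game, with a player's mixing probabilities as the only memory.

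## 2 Simple Example

Player 1 has actions $v,r_1,r_2,w$ and primed copies of them. Player 2 has three actions. Each answers one question about player 1's choice.

| Action of player 2 | Question answered |
|---|---|
| $m_1$ | Is it in $\{v,r_1,v',r_1'\}$? |
| $m_2$ | Is it in $\{v,r_2,v',r_2'\}$? |
| $e$ | Is it in $\{w,w',v'\}$? |

Suppose player 1 plays $(v,r_1,r_2,w)$ with probabilities $(t,\frac12-t,\frac12-t,t)$, where $0<t\le\frac12$. If player 2 uses all three actions, he hears "yes" with frequencies $\frac12$, $\frac12$, and $t$. Exactly one mixture of the primed actions gives the same frequencies, namely
$$\left(\tfrac t2,\ \tfrac12-\tfrac t2,\ \tfrac12-\tfrac t2,\ \tfrac t2\right).$$

Now add a bystander who is unaware of $w'$ and would notice it. Nobody discovers anything, but player 2 does not know this. Moreover, in the alternative that he cannot exclude, the number $t$ has been halved.

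Suppose that in this alternative player 1 cannot tell whether player 2 asks $e$ or some other question. Then she must consider what he would fail to exclude under that other question, and so on. Halving, doubling, and testing whether $t=\frac12$ suffice to run a counter. We will arrange the feedback so that the players' reasoning follows a given program and has no other way to reach a discovery.

## 3 Games with Unawareness

We use the games of Heifetz, Meier, and Schipper (2013), with the terminal information sets of Schipper (2017). Throughout, moves are simultaneous and there are no moves of nature. This restriction only strengthens the lower bounds.

There is a finite join-semilattice $\mathbf T$ of trees with greatest element $\bar T$. Each tree has a root, at which all players move, and one terminal node for each action profile. Lower trees have fewer actions, and copies of a terminal node carry the same payoffs. At each node $n$, player $i$ has a nonempty information set $h_i(n)$, contained in one tree weakly below the tree of $n$. Counting a node as a copy of itself, we have:

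* **(G1)** If $n'\in h_i(n)$, then $h_i(n')=h_i(n)$. If the tree of $h_i(n)$ contains a copy of $n$, that copy is in $h_i(n)$.
* **(G2)** The information set at a root consists of a root. The information set at a terminal node $z$ consists of terminal nodes at which $i$ has the same action and payoff as at $z$.
* **(G3)** If $i$'s information set at the root of $T$ lies in $T$, so do her information sets at all nodes of $T$.

Our constructions have two trees $T\prec\bar T$. Schipper's axioms U0, U1, U4, U5, and I2–I7 then follow from (G1)–(G3) together with:

* **(G4)** If $n\in\bar T$ has a copy $n_T$ in $T$, then $h_i(n_T)$ consists of the copies in $T$ of the nodes of $h_i(n)$.

### 3.1 Play and Self-Confirming Equilibrium

Let $T^i$ be the tree containing $i$'s information set at the root of $T$. A *state* is a pair $\omega=(T,\xi)$ in which each $\xi_i$ is a mixture of $i$'s actions in $T^i$. A *play* is a state with tree $\bar T$. A state induces a random terminal node $z$ of $T$. Player $i$'s *feedback* $\varphi_i(\omega)$ is the distribution of $h_i(z)$. The state is *quiet* if $h_i(z)\subseteq T^i$ with probability one for every $i$, that is, if nobody's awareness changes.

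A behavioral strategy profile $\pi$ assigns a mixed action to every root information set, and so induces a state in every tree. Definition 1 of Schipper (2017) specializes as follows. The profile $\pi$ is a *self-confirming equilibrium* if its play is quiet and each player $i$ best replies to the mixed actions that $\pi$ assigns to her opponents in $\bar T^i$. These mixed actions must reach each of her terminal information sets that occurs.

The equilibrium is *rationalizable* if it uses only extensive-form rationalizable strategies. In our games these are found by iteratively deleting, at each root information set, the actions that are not best replies to any belief about the opponents' surviving actions in that tree.

In a *discovery process*, the game is played repeatedly. After each round, a player's information sets in trees below the highest tree she has visited are lifted to that tree. The process is *rationalizable* if only rationalizable strategies are used. In the games we construct, quiet play leaves the game unchanged.

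### 3.2 Knowledge and Belief

At a quiet state $\omega=(T,\xi)$, player $i$ considers possible the states of her own tree that agree with what she does and sees:
$$P_i(\omega)=\{(T^i,\xi'):\ \xi_i'=\xi_i,\ \varphi_i(T^i,\xi')=\varphi_i(\omega)\}.$$

**Definition 1.** Let $K^0$ be the set of quiet states, and let
$$K^{k+1}=\{\omega\in K^0: P_i(\omega)\subseteq K^k\text{ for all }i\}.$$
Constant awareness is *mutual knowledge up to order $k$* on $K^k$, and *common knowledge* on $K^\infty=\bigcap_kK^k$.

Call a passage from $\omega$ to an element of $P_i(\omega)$ a *step of player $i$*. Then $\omega\notin K^k$ if and only if a chain of at most $k$ steps leads from $\omega$ to a state that is not quiet. If $\omega'\in P_i(\omega)$ is quiet, then $P_i(\omega')=P_i(\omega)$. So in a shortest such chain no player makes two consecutive steps.

The next definition lets players also reason about each other's payoffs.

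**Definition 2.** For a set $X$ of states, let $\Phi(X)$ be the set of quiet states $\omega=(T,\xi)$ at which every player $i$ has a finitely supported belief on $P_i(\omega)\cap X$ to which $\xi_i$ is a best reply in $T^i$. Let $E^0$ be the set of all states, $E^{k+1}=\Phi(E^k)$, and $E^\infty=\bigcap_kE^k$. A play in $E^1$ is a *confirmed equilibrium*. It has *mutual belief up to order $k$* if it is in $E^{k+1}$, and *common belief* if it is in $E^\infty$.

Since $\Phi$ is monotone, the sets $E^k$ decrease. Call $X$ *self-justifying* if $X\subseteq\Phi(X)$. Every self-justifying set is contained in $E^\infty$. With a single tree, the union of the self-justifying sets is the set of rationalizable conjectural equilibria of Rubinstein and Wolinsky (1994), for the mixed extension with signal functions $\varphi_i$. It contains all Nash equilibria, so existence is no issue without unawareness.

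We first record the upper bounds. Recall that $\Pi^0_1$ is the class of problems with recursively enumerable complement, and that non-halting is complete for it.

**Proposition 1.** *Consider simultaneous-move games with rational payoffs, and states with rational probabilities.*

*(i) Membership in $K^k$ and in $E^k$ is decidable, uniformly in $k$. Hence membership in $K^\infty$ and in $E^\infty$ is in $\Pi^0_1$.*

*(ii) With two players, $K^\infty=K^{|\mathbf T|}$.*

*(iii) A pure state is in $K^\infty$ if and only if it is in $K^{N}$, where $N$ is the total number of terminal nodes.*

*Proof.* (i) Best replies depend on a belief only through the distribution it induces on the opponents' action profiles. By Carathéodory's theorem, the size of its support can therefore be bounded by the number of those profiles. So one can compute first-order formulas over the reals that define $K^k$ and $E^k$. Such formulas are decidable (Tarski, 1951).

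(ii) Take a shortest chain to a state that is not quiet. The players alternate. After a step of player $i$, the chain is in a tree $T$ with $T^i=T$. If the next step stays in $T$, then $T^1=T^2=T$. By (G3), all later states lie in $T$ and are quiet, a contradiction. So every step after the first moves to a strictly lower tree.

(iii) A state is quiet if and only if all pure states in its support are. Let $\omega'\in P_i(\omega)$, and let $z'$ be a pure state in the support of $\omega'$. Some $z$ in the support of $\omega$ gives $i$ the same terminal information set, and by (G2) the same action. Thus $z'\in P_i(z)$. Working backwards, we turn any chain from a pure state to a state that is not quiet into such a chain of pure states. After repetitions are removed, it has fewer than $N$ steps. ∎

## 4 Counter Machines and Feedback

### 4.1 Machines

A *machine* is a finite directed graph with vertex set $Q$, edge set $L$, an initial vertex $q_0$, and a halting vertex $q_H$ without outgoing edges. A *configuration* is $\gamma=(q,c_1,c_2)\in Q\times\mathbb N^2$, and we write $q(\gamma)=q$. Each edge refers to a counter $j\in\{1,2\}$ and has one of four types:

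* An *increment* is always enabled and adds one to $c_j$.
* A *decrement* is enabled if $c_j\geq1$ and subtracts one.
* A *zero test* is enabled if $c_j=0$ and changes no counter.
* An *idle* edge is always enabled and changes no counter.

Exactly one outgoing edge is enabled at every configuration with $q\ne q_H$. We write $\gamma\to_e\gamma'$ if edge $e$ is enabled at $\gamma$ and leads to $\gamma'$.

Let $\tau(\gamma)\le\infty$ be the number of transitions from $\gamma$ until $q_H$ is reached. The *run* is $\gamma_0\to_{e_0}\gamma_1\to_{e_1}\cdots$ with $\gamma_0=(q_0,0,0)$, and the *running time* is $\tau=\tau(\gamma_0)$. Two-counter machines effectively simulate arbitrary programs, so deciding whether $\tau=\infty$ is $\Pi^0_1$-complete (Minsky, 1967, Chapter 14).

We assume the following normal form.

* **(M1)** Vertices have signs $\sigma(q)=\pm1$, with $\sigma(q_0)=1$, and every edge joins opposite signs.
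* **(M2)** Distinct edges share at most one endpoint.
* **(M3)** We have $q_0\ne q_H$, no edge enters $q_0$, and all edges entering $q_H$ are idle.

To obtain it, replace each edge by a path consisting of that edge followed by three idle edges. Then join a new initial vertex to the old one by a path of two idle edges.

### 4.2 Feedback

Fix a machine. Player 1's action set is
$$A=Q\times R,\qquad R=\{v_1,v_2,r_{11},r_{12},r_{21},r_{22},w\}.$$
Player 2's action set is $B=B_1\cup B_2\cup B_3$, where
$$B_1=\{b_1,m_1\},\qquad B_2=\{b_2,m_2\},\qquad B_3=\{b_3\}\cup L.$$
Let $L(q)$ consist of the edges incident to $q$, together with $b_3$ if $q=q_0$.

Each action comes with a partition of the opponent's actions. A player observes her own action and the cell containing the opponent's action.

* For $(q,r)\in A$, the cells are $B_1$, $B_2$, $L(q)$, and the remaining singletons.
* For $b_1,b_2,b_3$, all cells are singletons.
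* For $m_l$, the cells are $Q\times\{v_1,r_{1l}\}$, $Q\times\{v_2,r_{2l}\}$, and the rest of $A$.
* For an edge $e$ from $q$ to $q'$ that refers to counter $j$, every action outside $\{q,q'\}\times R$ is a singleton. Two further cells are
$$V_e=\{q,q'\}\times\{v_{3-j}\},\qquad
W_e=(\{q,q'\}\times\{w\})\cup
\begin{cases}\{(q',v_j)\}&\text{for an increment,}\\ \{(q,v_j)\}&\text{for a decrement,}\\ \emptyset&\text{otherwise.}\end{cases}$$
For a zero test, $(q,r_{j1})$ and $(q',r_{j1})$ are also singletons. The remaining actions form one cell.

We write $x$ and $y$ for mixed actions of players 1 and 2. A player *confuses* two profiles if her own mixed action and her feedback are the same in both. Thus player 2 confuses $(x,y)$ with $(x',y)$ exactly if $x$ and $x'$ agree on all cells of all actions in the support of $y$, and likewise for player 1. Write $x\approx_e x'$ if $x$ and $x'$ agree on all cells of $m_1$, $m_2$, and $e$. Say that $x$ *charges* $q$ if $x(\{q\}\times R)>0$.

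### 4.3 Codes

Fix parameters
$$\alpha_1,\alpha_2>0,\quad \delta:=1-2\alpha_1-2\alpha_2>0,\quad \eta_1,\eta_2,\eta_3>0,\quad \eta_1+\eta_2+\eta_3=1.\tag{1}$$
The *code* of $\gamma=(q,c_1,c_2)$ is the mixed action $x_\gamma$ that charges only $q$ and has
$$x_\gamma(q,v_j)=\alpha_j2^{-c_j},\qquad x_\gamma(q,r_{jl})=\alpha_j(1-2^{-c_j}),\qquad x_\gamma(q,w)=\delta+\sum_{j}\alpha_j2^{-c_j}.$$
For player 2, let
$$y^*=\eta_1b_1+\eta_2b_2+\eta_3b_3,\qquad y_e=\eta_1m_1+\eta_2m_2+\eta_3e\quad(e\in L).$$

The first lemma says that an edge hides exactly one transition of the machine.

**Lemma 1.** *Let the edge $e$ be incident to $q(\gamma)$. If $x\approx_ex_\gamma$, then $x$ charges only endpoints of $e$. If $x$ charges a single vertex, then $x\approx_ex_\gamma$ holds if and only if $x=x_{\gamma'}$, where $\gamma'=\gamma$, or $\gamma\to_e\gamma'$, or $\gamma'\to_e\gamma$.*

*Proof.* The first claim follows from the singleton cells. Suppose $x$ charges only the endpoint $\tilde q$, and put $t_j=x(\tilde q,v_j)$. Agreement with $x_\gamma$ on the cells of $m_1$ and $m_2$ means
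$$x(\tilde q,r_{jl})=\alpha_j-t_j\ \text{ for all }j,l,\qquad x(\tilde q,w)=\delta+t_1+t_2.$$
These equations define a mixed action exactly if $0\le t_j\le\alpha_j$ for both $j$.

Now let $j$ be the counter of $e$. Agreement on $V_e$ fixes $t_{3-j}$ at its value in $x_\gamma$. For an endpoint $q$, put $\lambda(q)=2$ if $(q,v_j)\in W_e$ and $\lambda(q)=1$ otherwise. Agreement on $W_e$ then means
$$\lambda(\tilde q)\,t_j=\lambda(q(\gamma))\,\alpha_j2^{-c_j}.$$
If $\tilde q=q(\gamma)$, this gives $x=x_\gamma$. Otherwise there are three cases.

* Forwards along an increment, or backwards along a decrement, $t_j=\alpha_j2^{-(c_j+1)}$.
* Forwards along a decrement, or backwards along an increment, $t_j=\alpha_j2^{-(c_j-1)}$. This is feasible exactly if $c_j\geq1$.
* Along an idle edge or a zero test, $t_j=\alpha_j2^{-c_j}$. For a zero test, the two extra singletons agree exactly if $\alpha_j(1-2^{-c_j})=0$, that is, if $c_j=0$.

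The last cell agrees because total mass is one. These cases are precisely the transitions along $e$ and their reverses. ∎

Players can also imagine mixed actions that are not codes. To keep track of them, consider profiles $(x,y)$ with $y(B_1)=\eta_1$ and $y(B_2)=\eta_2$. Such a profile is

* *at rest at $\gamma$* if $x=x_\gamma$ and $y(L(q(\gamma)))=\eta_3$;
* *in transit from $\gamma$ along $e$* if the edge $e$ is incident to $q(\gamma)$, $x\approx_ex_\gamma$, $x$ charges both endpoints of $e$, and $y(e)=\eta_3$.

In either case it is *attached* to $\gamma$.

**Lemma 2.** *Let $(x,y)$ be attached to $\gamma$.*

*(i) If it is at rest at $\gamma$, player 1 confuses it exactly with the profiles at rest at $\gamma$. If it is in transit from $\gamma$ along $e$, so is every profile she confuses with it.*

*(ii) If $y=y_e$ for an edge $e$, player 2 confuses it exactly with the profiles $(x',y_e)$ such that $x'\approx_ex_\gamma$. Otherwise he confuses it with no other profile.*

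*(iii) Every profile that player 2 confuses with it is attached to $\gamma$, or to an immediate predecessor or successor of $\gamma$.*

*Proof.* (i) At rest, player 1 learns the masses of $B_1$, $B_2$, and $L(q(\gamma))$, which sum to one. In transit along an edge $e$ with endpoints $q,q'$, she learns the masses of $B_1$ and $B_2$, and that the remaining mass lies in $L(q)\cap L(q')$. By (M2) this set is $\{e\}$.

(ii) The first claim is the definition of $\approx_e$. Suppose $y$ is not of the form $y_e$. If it uses some $b_l$, player 2 learns $x$. Otherwise the profile is at rest, and $y$ uses $m_1$, $m_2$, and two distinct edges incident to $q(\gamma)$. By Lemma 1 and (M2), any $x'$ giving the same feedback charges only $q(\gamma)$, and hence equals $x_\gamma$.

(iii) By (ii), we need only consider $(x',y_e)$ with $x'\approx_ex_\gamma$. If $x'$ charges both endpoints, the profile is in transit from $\gamma$. Otherwise, by Lemma 1, it is at rest at $\gamma$ or at a neighbor of $\gamma$ along $e$. ∎

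The run of the machine gives profiles
$$p_0=(x_{\gamma_0},y^*),\qquad p_{2t+1}=(x_{\gamma_t},y_{e_t}),\qquad p_{2t+2}=(x_{\gamma_{t+1}},y_{e_t})\qquad(0\le t<\tau).\tag{2}$$
By the two lemmas, player 1 confuses $p_{2t}$ with $p_{2t+1}$, and player 2 confuses $p_{2t+1}$ with $p_{2t+2}$.

Finally, we need incentives to play $p_0$. Put
$$a_1=(q_0,v_1),\quad a_2=(q_0,v_2),\quad a_3=(q_0,w),\qquad(\kappa_1,\kappa_2,\kappa_3)=(15,15,5).$$
The code $x_{\gamma_0}$ gives these three actions probabilities $(\alpha_1,\alpha_2,1-\alpha_1-\alpha_2)$. In the *hide-and-seek game*, player 1 chooses among $a_1,a_2,a_3$ and player 2 among $b_1,b_2,b_3$. Payoffs are $(-1,\kappa_l)$ at $(a_l,b_l)$ and $(0,0)$ otherwise.

**Lemma 3.** *The unique Nash equilibrium of the hide-and-seek game is $p_0$ with $\alpha_1=\alpha_2=\frac15$ and $\eta_1=\eta_2=\eta_3=\frac13$.*

*Proof.* In equilibrium, $y(b_l)>0$ implies $x(a_l)>0$. So player 1's payoff is negative. If some $b_l$ were unused, she could get zero from $a_l$. Hence both players use all three actions, and their indifference conditions give the stated probabilities. ∎

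## 5 Knowledge of Constant Awareness

We now add a bystander who is unaware of one action at the halting vertex.

**Theorem 1.** *From a machine $M$ in normal form with running time $\tau\le\infty$, one can compute a three-player simultaneous-move game $\Gamma_M$, with two trees that differ in one action, such that:*

*(i) Every rationalizable discovery process starting at $\Gamma_M$ stays at $\Gamma_M$.*

*(ii) $\Gamma_M$ has a rationalizable self-confirming equilibrium. All self-confirming equilibria and all confirmed equilibria have the same play.*

*(iii) At this play, constant awareness is mutual knowledge up to order $k$ if and only if $k<2\tau$.*

*After any sufficiently small payoff perturbation that respects (G2), part (i) and the existence claim in (ii) remain true, and (iii) holds at every equilibrium play of either kind.*

*Proof.* **The game.** In $\bar T$, players 1 and 2 have action sets $A$ and $B$. Player 3 has one action and payoff zero. The tree $T$ omits the action $a^\dagger=(q_H,w)$.

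The information sets of players 1 and 2 at any node lie in the tree of that node. At terminal nodes they are given by Section 4.2, with $a^\dagger$ deleted from the cells in $T$. Player 3's information set at both roots is the root of $T$. At terminal nodes where $a^\dagger$ is not played, it is the set of all terminal nodes of $T$. At terminal nodes where $a^\dagger$ is played, it is the set of all such nodes of $\bar T$.

Action $a_l$ pays player 1 the amount $-1$ against $B_l$ and $0$ otherwise. Action $b_l$ pays player 2 the amount $\kappa_l$ against $a_l$ and $0$ otherwise. Every other action of these two players always pays $-2$. Own payoffs are constant on cells, and (G1)–(G4) hold.

A state in $\bar T$ is quiet if and only if $x(a^\dagger)=0$. All states in $T$ are quiet, and no step leaves $T$.

**Parts (i) and (ii).** All actions of players 1 and 2 other than the $a_l$ and $b_l$ are strictly dominated. In particular $a^\dagger$ is not rationalizable, which proves (i).

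The profile of Lemma 3 is a Nash equilibrium in both trees. Playing it at both roots is therefore a rationalizable self-confirming equilibrium, and its play is a confirmed equilibrium.

Conversely, an equilibrium play of either kind uses only the $a_l$ and $b_l$. Player 2's belief is then correct about $x$. Player 1's belief is correct about the masses $y(B_l)$, which determine the payoffs of all her actions. So the play is the profile $p_0$ of Lemma 3.

**Part (iii).** If $\tau<\infty$, then (2) is a chain of $2\tau$ steps. Its last profile gives $a^\dagger$ positive probability, so $p_0\notin K^{2\tau}$.

Conversely, suppose some chain leads from $p_0$ to a state that is not quiet, and take a shortest one. It has no step of player 3, because such a step leads into $T$. So it stays in $\bar T$ and alternates between players 1 and 2. It begins with player 1, because $P_2(p_0)=\{p_0\}$. It ends with player 2, because quietness depends only on $x$. Its length is therefore $2s$, where $s$ is the number of steps of player 2.

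The profile $p_0$ is at rest at $\gamma_0$. By Lemma 2, we can attach every profile of the chain to a configuration that changes only at steps of player 2, and then by one transition forwards or backwards. The machine is deterministic, so $\gamma\to_e\gamma'$ implies $\tau(\gamma)=\tau(\gamma')+1$, also when these are infinite. Just before the last step, the profile is thus attached to some $\gamma$ with
$$\tau\le\tau(\gamma)+s-1.$$

The last step produces a new mixed action $x'$ that charges $q_H$. By Lemmas 2(ii) and 1, some edge is incident to both $q(\gamma)$ and $q_H$. By (M3), either $q(\gamma)=q_H$ or an idle edge leads from $q(\gamma)$ to $q_H$. Hence $\tau(\gamma)\le1$ and $\tau\le s$. So the chain has at least $2\tau$ steps, and there is no such chain if $\tau=\infty$.

**Perturbations.** Let every payoff change by at most $\varepsilon$. For small $\varepsilon$ the strict dominance relations persist, which gives (i). A Nash equilibrium of the perturbed game in $\bar T$ avoids $a^\dagger$, so it is also one in $T$. This gives existence.

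By the argument for (ii), every equilibrium play of either kind is a $2\varepsilon$-equilibrium of the hide-and-seek game. By compactness and Lemma 3, it is close to the unique Nash equilibrium when $\varepsilon$ is small. It therefore equals $p_0$ for some parameters satisfying (1). The proof of (iii) used nothing else about the parameters. ∎

**Corollary 1.** *Consider finite three-player simultaneous-move games with two trees and integer payoffs.*

*(i) It is undecidable whether some rationalizable discovery process leads to a game that has a rationalizable self-confirming equilibrium with common knowledge of constant awareness.*

*(ii) Deciding whether a given play with rational probabilities is in $K^\infty$ is $\Pi^0_1$-complete.*

*(iii) There is no computable function $f$ such that, at equilibrium plays of games with $N$ terminal nodes, mutual knowledge of constant awareness up to order $f(N)$ implies common knowledge.*

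*Proof.* For $\Gamma_M$ and its equilibrium play, the properties in (i) and (ii) hold exactly if $\tau=\infty$. Proposition 1 gives the upper bound in (ii). A function as in (iii) would bound the running time of every halting machine computably. ∎

## 6 Belief in Equilibrium

The chain in Theorem 1 passes through dominated actions. One might hope that the difficulty disappears once players explain their observations only by rational behavior. It does not, because rationality can force their beliefs to follow the computation. We show this first in a standard game.

### 6.1 A Game without Unawareness

Use the parameters of Lemma 3. The game $G_M$ has the actions and feedback of Section 4.2, together with two *bets* $d_i^+$ and $d_i^-$ for each player $i$. A player who bets observes the opponent's action, and each bet is a singleton cell in every partition of the opponent. So profiles without bets are confused only with profiles without bets, and Lemma 2 still applies.

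Give the action $(q,r)$ the sign $\sigma(q)$, each edge the sign of its source, and $b_3$ the sign $-1$. All other actions have sign $0$. By (M1), the edges leaving $q$ have sign $\sigma(q)$, and all other members of $L(q)$ have sign $-\sigma(q)$. Payoffs are as follows.

* The bet $d_i^\pm$ pays $\pm$ the sign of the opponent's action.
* The actions in $A$, the actions $m_1,m_2$, and the edges always pay $0$.
* The action $b_l$ pays $\kappa_l$ against $a_l$, $0$ against the rest of $\{q_0\}\times R$, $3$ against $d_1^+$, and $-3$ against everything else.

Own payoffs are constant on cells. Each $b_l$ earns $3$ against $x_{\gamma_0}$. By (M3), it earns $-3$ against $x_{\gamma_t}$ for $t\ge1$.

The role of the bets is that a player who declines them must find both signs equally likely. If she gives weight to the previous stage of the computation, she must also give weight to the next.

**Proposition 2.** *In $G_M$, we have $p_0\in E^k$ if and only if $k\le2\tau$. If $\tau=\infty$, the set $\{p_n:n\geq0\}$ is self-justifying.*

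*Proof.* **Sufficiency.** Let $t<\tau$. At $p_{2t}$ and $p_{2t+1}$, let player 1 give each of these two profiles probability $\frac12$. They use members of $L(q(\gamma_t))$ of opposite signs. So both bets earn zero, and her mixed action is a best reply.

At $p_{2t+1}$ and $p_{2t+2}$, let player 2 give each of these two profiles probability $\frac12$. Both bets earn zero, and each $b_l$ earns at most $\frac12(3-3)=0$. So $y_{e_t}$ is a best reply. At $p_0$, let him believe $p_0$. Then each $b_l$ earns $3$ and every other action at most $1$.

Thus every $p_n$ with $n<2\tau$ is justified by beliefs on itself and its neighbors in (2). By induction on $k$, we get $p_n\in E^k$ whenever $n+k\le2\tau$. For $\tau=\infty$ the same beliefs prove the last claim.

**Necessity.** Let $\tau<\infty$. We make four observations.

(a) *No profile in transit is in $E^1$.* By Lemma 2(i), player 1 is sure that one particular edge has probability $\frac13$ and that the remaining mass has sign zero. One of her bets earns $\frac13$, whereas her mixed action earns zero.

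(b) *If $(x_{\gamma_t},y)$ is at rest at $\gamma_t$ and in $E^1$, then $y=y_e$ for an edge $e$, or else $t=0$ and $y=y^*$.* If $y$ is not of the form $y_e$, player 2 knows $x_{\gamma_t}$ by Lemma 2(ii). One of his bets earns $1$. An action in $B$ can match this only if it is some $b_l$ and $t=0$. So $t=0$ and $y$ uses only $b_1,b_2,b_3$, which forces $y=y^*$.

(c) *Let $t<\tau$ and $k\geq1$. If a profile at rest at $\gamma_t$ is in $E^{k+2}$, then a profile at rest at $\gamma_{t+1}$ is in $E^k$.*

Player 1's justifying belief is supported on profiles in $E^{k+1}$, which are at rest at $\gamma_t$ by Lemma 2(i). Suppose none of them has $y=y_e$ with $e$ leaving $q(\gamma_t)$. By (b), each then gives player 2's action expected sign $-\sigma(q(\gamma_t))/3$, and a bet is profitable. Hence $(x_{\gamma_t},y_e)\in E^{k+1}$ for some edge $e$ leaving $q(\gamma_t)$.

At that profile, player 2's justifying belief is supported on profiles $(x,y_e)\in E^k$ with $x\approx_ex_{\gamma_t}$. By (a), each such $x$ charges a single vertex. They cannot all equal $x_{\gamma_t}$, since a bet would then earn $1$. By Lemma 1, the edge $e$ is enabled at $\gamma_t$ and one of them equals $x_{\gamma_{t+1}}$. This proves (c).

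(d) *No profile at rest at $\gamma_\tau$ is in $E^1$.* No edge leaves $q_H$, so all members of $L(q_H)$ have the same nonzero sign. By Lemma 2(i), one of player 1's bets earns $\frac13$.

If $p_0$ were in $E^{2\tau+1}$, applying (c) $\tau$ times would contradict (d). ∎

The resulting undecidability does not depend on whether one admits infinite models of the players' beliefs.

**Corollary 2.** *Consider finite two-player simultaneous-move games without unawareness, with partition feedback and observed integer payoffs. Let a solution concept contain every finite self-justifying set and be contained in $E^\infty$. Then it is undecidable whether a given mixed profile with rational probabilities is a solution. In particular, this holds for rationalizable conjectural equilibrium in the mixed extension.*

*Proof.* If $M$ halts, then $p_0\notin E^\infty$. If its run enters a cycle of configurations, then $\{p_n:n\ge0\}$ is finite and self-justifying. So an algorithm would separate halting machines from cycling ones.

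Given any program, we can compute a machine that halts if the program outputs $0$ and enters a cycle of idle edges if it outputs $1$. But no decidable set separates the programs that output $0$ from those that output $1$ (Rogers, 1967, Section 7.7). ∎

### 6.2 Equilibrium under Unawareness

In $G_M$, an equilibrium with common belief always exists, because a Nash equilibrium does. Unawareness removes this escape. An aware player may have reasons to produce exactly the observations that her opponent struggles to explain.

**Theorem 2.** *From a machine $M$ in normal form with running time $\tau\le\infty$, one can compute a two-player simultaneous-move game $\Gamma'_M$ with two trees, in which novel actions go unnoticed, such that:*

*(i) Every discovery process starting at $\Gamma'_M$ stays at $\Gamma'_M$.*

*(ii) $\Gamma'_M$ has exactly one confirmed equilibrium, and it is the play of a rationalizable self-confirming equilibrium.*

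*(iii) This equilibrium has mutual belief up to order $k$ if and only if $k\le2\tau$.*

*Consequently, it is undecidable whether a finite two-player game with unawareness has a confirmed equilibrium with common belief. It is also undecidable whether some discovery process, or some rationalizable one, leads to a game that has one.*

*Proof.* **The game.** The lower tree $T$ is $G_M$. Put $a_4=d_1^+$. The upper tree gives player 1 four new actions $\hat a_1,\dots,\hat a_4$.

Player 1's information sets at any node lie in the tree of that node. Her old actions keep their partitions, and her new actions reveal player 2's action. For $l\le3$, the action $\hat a_l$ pays her $3$ against $b_l$, $4$ against the other two of $b_1,b_2,b_3$, and $2$ against everything else. The action $\hat a_4$ pays her $2$ against $b_1,b_2,b_3$ and $4$ against everything else.

All information sets of player 2 lie in $T$. At a node with a copy in $T$, he has the information set of that copy. At $(\hat a_l,b)$, he has the information set and the payoff of $(a_l,b)$ in $T$. Properties (G1)–(G4) hold. Every state is quiet, which proves (i).

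**Part (ii).** Consider a confirmed equilibrium. Old actions pay player 1 at most $1$. So she uses only new actions, and she knows $y$.

Suppose $y$ uses none of $b_1,b_2,b_3$. Then she plays $\hat a_4$, and player 2 is sure that she plays $d_1^+$. Against that action each $b_l$ pays $3$ and his other actions pay $0$, a contradiction.

So $y$ uses some $b_l$. Player 2's only possible conjecture is then player 1's mixed action with the hats removed. The mixture $\frac15b_1+\frac15b_2+\frac35b_3$ earns $3$ against each of $a_1,\dots,a_4$, while his actions other than the $b_l$ earn at most $1$. Hence he uses only $b_1,b_2,b_3$, and player 1 does not use $\hat a_4$.

What remains is the hide-and-seek game with $4$ added to player 1's payoffs. By Lemma 3, the play is
$$\omega^*=\left(\bar T,\ \left(\tfrac15\hat a_1+\tfrac15\hat a_2+\tfrac35\hat a_3,\ y^*\right)\right).$$
Conversely, both players best reply at $\omega^*$, so it is a confirmed equilibrium. Prescribing in addition $x_{\gamma_0}$ for player 1 at the root of $T$ gives a self-confirming equilibrium with this play.

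This equilibrium is rationalizable. In $T$, every action in $A$ is a best reply to $m_1$. The action $m_1$ is a best reply to $\frac12(x_{\gamma_0}+x_{\gamma_1})$, and each $b_l$ is a best reply to $x_{\gamma_0}$. In $\bar T$, each of $\hat a_1,\hat a_2,\hat a_3$ is a best reply to $y^*$. So none of these actions is ever deleted.

**Part (iii).** We have $P_1(\omega^*)=\{\omega^*\}$ and $P_2(\omega^*)=\{(T,p_0)\}$. On states with tree $T$, the sets $E^k$ are those of $G_M$. Hence $\omega^*\in E^{k+1}$ if and only if $\omega^*\in E^k$ and $p_0\in E^k$. By induction and Proposition 2, this holds exactly if $k\le2\tau$. In particular, $\omega^*$ has common belief exactly if $M$ never halts. ∎

Unnoticed actions are permitted by the axioms of Schipper (2017), but not by the nondelusion condition of Foo and Schipper (2025). Only Theorem 2 uses them. In the games behind Theorem 1 and Corollary 2, every information set contains a copy of the true node.
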